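# Estimation of functional parameters under strong mixing with no mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of a functional parameter of a strictly stationary process whose $\alpha$-mixing coefficients tend to zero at an unknown and arbitrarily slow rate. For any model of such processes, and any parameter with values in a separable Banach space, we show that three properties are equivalent: a weakly consistent estimator exists; a strongly consistent estimator exists; the parameter, after a bounded change of scale, is a limit of expected values of uniformly bounded statistics. The first two properties are not equivalent for ergodic processes, even binary ones. We then determine when the kernel and Haar projection estimators of a density on $\mathbb R^d$ are $L^1$-consistent for every strongly mixing process. This happens, in probability or almost surely, if and only if the bandwidth satisfies $b_n\to0$ and, for some $\gamma<1$, $b_n^{-d}\le n^\gamma$ for all large $n$. Thus the usual polynomial bandwidths need no mixing rate, whereas the condition $nb_n^d\to\infty$ of the independent case is not sufficient.

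## 1. Introduction

Densities, numerators of regressions and spectral densities can all be written as limits of sums of expected values. Carbon (1984) takes this property as the definition of a class of functional parameters, to which the projection method of Cencov (1962) applies. Bosq and Blanke (2007) study data-driven truncation in this class, and Aubin and Ignaccolo propose a hybrid threshold for arithmetically or geometrically $\alpha$-mixing observations. The latter authors stress a difficulty of the theory: its constants depend on the decay of the mixing coefficients, which the statistician does not know.

Their work suggests two questions. Is a representation by expected values only convenient, or is it necessary for estimation? And what can be estimated when nothing is assumed about the decay?

For independent data, Le Cam and Schwartz (1960) characterize the consistently estimable parameters, and Dembo and Peres (1994) study the corresponding testing problem. Weak consistency is upgraded to strong consistency by a vote among disjoint blocks (see Nobel 2006). Devroye (1983) proves that the kernel density estimator is $L^1$-consistent, in either sense, exactly when $b_n\to0$ and $nb_n^d\to\infty$.

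For ergodic data, Adams and Nobel (1998) show that no density estimator is consistent for all processes. Ryabko (2019) discusses the characterization of testable hypotheses, and conjectures that a weakly consistent test can always be replaced by a strongly consistent one.

Strong mixing lies between these two cases. The consistency results known to us either restrict the mixing coefficients or tie the smoothing parameter to them (Tran 1989; Györfi and Masry 1990; Rio 2000; more recently Ammous, Dedecker and Duval 2023, and Lovas and Tukora 2026). Deb and Mukherjee (2024) allow non-summable coefficients, under stronger notions of mixing. There are two obstacles to dispensing with a rate. Covariance inequalities multiply the mixing coefficients by a growing dimension, and the Borel–Cantelli lemma asks for summable probabilities.

In this work we remove both obstacles, and obtain the following results for strictly stationary processes.

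* Under strong mixing alone, a strong law holds for bounded statistics that change with the sample size, provided they change slowly enough. The required slowness does not depend on the process.
* In every strongly mixing model, the weakly and the strongly estimable parameters coincide. Up to a bounded change of scale, they are exactly the limits of expected values of uniformly bounded statistics.
* For ergodic binary processes, weak and strong estimability differ. This disproves the conjecture recalled above.
* For strongly mixing processes, Devroye's condition $nb_n^d\to\infty$ must be replaced by $b_n^{-d}\le n^\gamma$ for some $\gamma<1$ and all large $n$. Together with $b_n\to0$, this is necessary and sufficient.

Section 2 sets the framework. Section 3 contains the results on general parameters, and Section 4 those on the classical density estimators. Section 5 discusses their scope. The proofs are collected in the Appendix.

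## 2. Estimable functional parameters

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary process with values in a measurable space $E$ and with law $P$. For $r\ge1$, set
$$\alpha(r)=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\sigma(X_t,t\le0),\ A'\in\sigma(X_t,t\ge r)\}.$$
Let $\rho(r)$ be the supremum of the correlations between square integrable variables measurable with respect to these two $\sigma$-fields. The process is **strongly mixing** if $\alpha(r)\to0$, and **$\rho$-mixing** if $\rho(r)\to0$. The second property implies the first, which implies ergodicity.

A **statistic of width $\nu$** is a measurable function $g$ on $E^\nu$. We write
$$\mathbb E g=\mathbb E\,g(X_1,\dots,X_\nu),\qquad A_ng=\frac1n\sum_{t=1}^n g(X_t,\dots,X_{t+\nu-1}).$$

A **model** is any set $\mathcal P$ of stationary laws. A **functional parameter** is any map $\varphi$ from $\mathcal P$ into a separable real Banach space $B$. It is **weakly estimable** if there are statistics $T_n$ such that $T_n(X_1,\dots,X_n)\to\varphi(P)$ in probability for every $P\in\mathcal P$. It is **strongly estimable** if the convergence can be made almost sure.

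The map $\psi(x)=x/(1+\|x\|)$ is a homeomorphism from $B$ onto its open unit ball. We say that $\varphi$ is **boundedly adapted** if there are $B$-valued statistics $h_j$, of finite widths and not depending on $P$, such that
$$\sup_j\sup_x\|h_j(x)\|<\infty\qquad\text{and}\qquad \psi(\varphi(P))=\lim_{j\to\infty}\mathbb E_Ph_j\quad\text{for all }P\in\mathcal P. \tag{1}$$
Taking differences, (1) becomes a series of expected values, as in Carbon's class. Here the partial sums of the statistics must be bounded, but no orthogonality is required.

## 3. Asymptotic behaviour without a mixing rate

### 3.1. A strong law

The almost sure results of this paper rest on the following theorem.

**Theorem 3.1.** *Let $n_j>\nu_j$ be positive integers such that*
$$\sum_j\frac1{\log(n_j/\nu_j)}<\infty. \tag{2}$$
*Then, for every strongly mixing process and all statistics $g_j$ of width $\nu_j$ with values in $[0,1]$,*
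$$\sup_{n\ge n_j}|A_ng_j-\mathbb Eg_j|\longrightarrow0\quad a.s.$$

Condition (2) involves neither the mixing coefficients nor the functions $g_j$. If there are $N_j$ statistics of width $\nu_j$ at stage $j$, all bounded by one constant, we can rescale them and list them in a single sequence. The convergence then holds uniformly over the statistics of stage $j$ as soon as
$$\log(n_j/\nu_j)\ge j^2N_j. \tag{3}$$

### 3.2. The class of estimable parameters

**Theorem 3.2.** *Let $\mathcal P$ be any model of strongly mixing laws, and let $\varphi:\mathcal P\to B$. The following are equivalent:*

1. *$\varphi$ is weakly estimable;*
2. *$\varphi$ is strongly estimable;*
3. *$\varphi$ is boundedly adapted.*

The substantial implication is from 3 to 2.

The partial sums of a Fourier development are usually not bounded statistics. The two main examples of Carbon's class nevertheless satisfy these conditions. Consider the following cases.

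**(D)** $E=[0,1]$, the parameter $\varphi$ is the marginal density, $(e_j)_{j\ge0}$ is an orthonormal basis of $L^2[0,1]$, and $\widehat\varphi_{j,n}=A_ne_j$.

**(S)** $E=[-1,1]$, the process is centred, and $\varphi$ is its spectral density. The system $(e_j)_{j\ge0}$ is the cosine system on $[-\pi,\pi]$, and $\widehat\varphi_{j,n}$ is the unbiased estimator of $\langle\varphi,e_j\rangle$ given by the empirical autocovariance of lag $j$.

**Corollary 3.3.** *In each of the cases* **(D)** *and* **(S)** *there is a data-driven truncation index $\widehat k_n$ such that*
$$\Big\|\sum_{j=0}^{\widehat k_n}\widehat\varphi_{j,n}e_j-\varphi\Big\|_2\longrightarrow0\quad a.s.$$
*for every strongly mixing process for which $\varphi$ exists and is square integrable.*

### 3.3. Ergodic processes

Strong mixing cannot be replaced by ergodicity in Theorem 3.2.

**Theorem 3.4.** *There are disjoint sets $\mathcal P_0$ and $\mathcal P_1$ of stationary ergodic laws on $\{0,1\}^{\mathbb Z}$ such that, in the model $\mathcal P_0\cup\mathcal P_1$, the indicator of $\mathcal P_1$ is weakly estimable but not strongly estimable.*

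## 4. Behaviour of the classical density estimators

The estimators built for Theorem 3.2 use very long samples. For the density in $L^1$, the classical estimators already suffice.

Let $E=\mathbb R^d$, and let $\widehat f_{n,b}$ denote either of the following:

* the kernel estimator $(nb^d)^{-1}\sum_{t=1}^nK((x-X_t)/b)$, where $K$ is any probability density;
* the Haar projection estimator, that is, the histogram on the dyadic cubes of side $b$, where $b$ is an integer power of $2$.

**Theorem 4.1.** *For a deterministic sequence of bandwidths $(b_n)$, the following are equivalent:*

1. *$\|\widehat f_{n,b_n}-f\|_1\to0$ in probability, for every strongly mixing process with a marginal density $f$;*
2. *the same convergence holds almost surely, for every such process;*
3. *$b_n\to0$, and there is $\gamma<1$ such that $b_n^{-d}\le n^\gamma$ for all large $n$.*

*More precisely, if $0<\gamma<1$ and $\bar b_n\to0$, then for every such process*
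$$\sup_{n^{-\gamma/d}\le b\le\bar b_n}\|\widehat f_{n,b}-f\|_1\longrightarrow0\quad a.s. \tag{4}$$
*If $b_n\to0$ and condition 3 fails, there is a $\rho$-mixing process with uniform marginal on $[0,1]^d$ for which $\|\widehat f_{n,b_n}-f\|_1\to2$ in probability along a subsequence.*

No regularity of $f$ and no condition on the joint laws is assumed. By (4), the result covers every data-driven bandwidth that stays in the stated range.

### 4.1. Sufficiency

The following inequality replaces the usual variance bound. The number of cells enters it only through its logarithm.

**Proposition 4.2.** *Let $c>a\ge0$ be integers. Let $(Z_t)$ be a strictly stationary process taking at most $2^a$ values, with marginal law $p$ and mixing coefficients $\alpha(r)$. Let $\widehat p_m$ be the empirical law of $Z_1,\dots,Z_m$. Then, for every $r\ge1$,*
$$\big(\mathbb E\|\widehat p_{2^c}-p\|_1\big)^2\le56\,\frac{r+c\,\alpha(r)}{c-a}.$$

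### 4.2. Necessity

In the other direction, a process can repeat its values polynomially often while its past and its future are almost uncorrelated.

**Proposition 4.3.** *For every $\theta\in(0,1/2]$ and every $n\ge2$ there is a strictly stationary $\rho$-mixing process $(Z_t)$, with uniform marginal on $[0,1]^d$, such that*
$$\rho(1)\le\pi\theta\qquad\text{and}\qquad\mathbb E\,\#\{Z_1,\dots,Z_n\}\le2n^{1-\theta}\log n+1.$$

## 5. Discussion

Theorem 3.2 gives a converse to the approach of Carbon. When only strong mixing is assumed, the representation (1) by expected values is both necessary and sufficient for consistent estimation.

The unknown mixing constants met by Aubin and Ignaccolo are not needed for strong consistency in the cases (D) and (S). In $L^1$, no modification of the classical density estimators is needed either. For instance, the bandwidth $n^{-1/(d+4)}$ works for every strongly mixing process with a density.

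These results concern consistency. They give no rate of convergence, and in particular they do not extend the superoptimal rate $1/n$ to arbitrarily slow mixing. The estimators of Section 3 establish existence and are not proposed for small samples. We do not know whether condition (2) is sharp.

## Appendix: proofs

We use repeatedly that two variables bounded by $1$, measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, have covariance at most $4\alpha$ in absolute value.

### A.1. Proof of Theorem 3.1

The following lemma says that a vector almost determined by the past, and also by the future, is almost constant. Its bound does not depend on the dimension, and this replaces the union bound.

**Lemma A.1.** *Let $U,V$ be random vectors in $[0,1]^k$ whose $\sigma$-fields have mixing coefficient at most $\alpha$. For every $\varepsilon>0$ there is $v\in[0,1]^k$ such that, in the Euclidean norm,*
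$$\mathbb P(\|V-v\|>\varepsilon)\le16\alpha+2\varepsilon^{-2}\,\mathbb E\|U-V\|^2.$$

*Proof.* Let $\xi$ be a centred Gaussian vector with covariance $2\varepsilon^{-2}I$. Then
$$e^{-\|u-v\|^2/\varepsilon^2}=\mathbb E_\xi\big[\cos\langle\xi,u\rangle\cos\langle\xi,v\rangle+\sin\langle\xi,u\rangle\sin\langle\xi,v\rangle\big].$$
Let $U'$ be a copy of $U$ independent of $V$. Applying the covariance bound for each fixed $\xi$, we get
$$\mathbb E\big[1-e^{-\|U'-V\|^2/\varepsilon^2}\big]\le8\alpha+\mathbb E\big[1-e^{-\|U-V\|^2/\varepsilon^2}\big]\le8\alpha+\varepsilon^{-2}\mathbb E\|U-V\|^2.$$
The same bound holds with some fixed value $v$ in place of $U'$. We conclude by Markov's inequality, since $1-e^{-1}>1/2$. ∎

Fix $r\ge1$ and $\varepsilon\in(0,1)$. Put $\lambda_j=n_j/\nu_j$, which tends to infinity, and let $S$ denote the shift.

**Choice of a scale.** We use an energy increment argument, familiar from quantitative ergodic theory (see Avigad, Gerhardy and Towsner 2010). By stationarity and the parallelogram identity,
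$$\mathbb E\big(A_mg_j-A_mg_j\circ S^{-m}\big)^2=4\big(\mathbb E(A_mg_j)^2-\mathbb E(A_{2m}g_j)^2\big).$$
The sum of these quantities over all powers of two $m$ is at most $4$. For large $j$, the interval $[\lambda_j^{1/3}\nu_j,\lambda_j^{2/3}\nu_j]$ contains at least $\frac13\log\lambda_j$ powers of two. For one of them, say $m_j$, the left side is therefore at most $12/\log\lambda_j$.

Set
$$V_j=A_{m_j}g_j,\qquad U_j=V_j\circ S^{-(m_j+\nu_j+r)}.$$
Every $V_j$ depends only on $(X_t)_{t\ge1}$, and every $U_j$ only on $(X_t)_{t\le-r}$. A shift by $\nu_j+r$ changes an average of length $m_j$ by at most $(\nu_j+r)/m_j\le(1+r)\lambda_j^{-1/3}$. Hence
$$\mathbb E(U_j-V_j)^2\le\frac{24}{\log\lambda_j}+2(1+r)^2\lambda_j^{-2/3}.$$
By (2), $s_J:=\sum_{j\ge J}\mathbb E(U_j-V_j)^2$ tends to $0$.

**One exceptional event.** Take $J$ large and $J'\ge J$. Apply Lemma A.1 to $(U_j)_{J\le j\le J'}$ and $(V_j)_{J\le j\le J'}$. We obtain constants $v_j$ and an event $G$ such that
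$$\mathbb P(G)\le\eta_J:=16\alpha(r)+2\varepsilon^{-2}s_J,\qquad|V_j-v_j|\le\varepsilon+\mathbf 1_G\quad(J\le j\le J').$$
Taking expectations gives $|\mathbb Eg_j-v_j|\le\varepsilon+\eta_J$.

For $n\ge n_j$, the average $A_ng_j$ differs from $n^{-1}\sum_{t=0}^{n-1}V_j\circ S^t$ by at most $m_j/n\le\lambda_j^{-1/3}$. This is at most $\varepsilon$ when $J$ is large. Consequently
$$\max_{J\le j\le J'}\sup_{n\ge n_j}|A_ng_j-\mathbb Eg_j|\le3\varepsilon+\eta_J+\sup_{n\ge1}\frac1n\sum_{t=0}^{n-1}\mathbf 1_G\circ S^t.$$
By the maximal ergodic inequality, the last supremum exceeds $\varepsilon$ with probability at most $\eta_J/\varepsilon$. So the left side exceeds $5\varepsilon$ with probability at most $\eta_J/\varepsilon$, this bound being trivial if $\eta_J>\varepsilon$.

Letting $J'\to\infty$ and then $J\to\infty$, we find
$$\mathbb P\Big(\limsup_j\sup_{n\ge n_j}|A_ng_j-\mathbb Eg_j|>5\varepsilon\Big)\le\frac{16\alpha(r)}\varepsilon.$$
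Since $r$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

### A.2. Proof of Theorem 3.2

Clearly 2 implies 1. If $T_n$ is weakly consistent, then $h_n=\psi(T_n)$ satisfies (1) by bounded convergence, so 1 implies 3.

Assume (1), and let $\nu_j$ be the width of $h_j$. By the Banach–Mazur theorem, we may regard $B$ as a closed subspace of $C[0,1]$. Let $\Pi_j$ be piecewise linear interpolation at the points $i/j$, $0\le i\le j$. It has norm one, and $\Pi_jy\to y$ for every $y\in C[0,1]$.

Choose $n_j$ by (3) with $N_j=j+1$, and put $Y_j=\Pi_jA_{n_j}h_j$. Apply Theorem 3.1 to the values of $h_j$ at the points $i/j$. For every $P\in\mathcal P$, it gives $\|Y_j-\Pi_j\mathbb E_Ph_j\|\to0$ almost surely. By (1), $Y_j\to y:=\psi(\varphi(P))$ almost surely.

Let $(x_i)$ be dense in $B$, and let $\widehat x_j$ be the first minimizer of $\|\psi(x_i)-Y_j\|$ over $i\le j$. Then
$$\|\psi(\widehat x_j)-y\|\le2\|Y_j-y\|+\min_{i\le j}\|\psi(x_i)-y\|\longrightarrow0,$$
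so $\widehat x_j\to\varphi(P)$ almost surely. At sample size $n$, we use $\widehat x_j$ for the largest $j$ with $n_j+\nu_j\le n$, and $0$ if there is none. This index tends to infinity, which proves 2. ∎

### A.3. Proof of Corollary 3.3

Divide the domain of $\varphi$ into $j$ equal cells. We define a statistic $q_j$ whose values are nonnegative step functions on these cells.

* In case (D), $q_j$ is $j$ times the indicator of the cell containing $X_1$.
* In case (S), $q_j$ is obtained by averaging over each cell the periodogram $(2\pi j)^{-1}|\sum_{t=1}^jX_te^{it\lambda}|^2$.

In both cases $\|q_j\|_1\le1$, and $f_j:=\mathbb Eq_j\to\varphi$ in $L^2$. In case (S) this uses Fejér's theorem.

The $L^1$ norm of such a step function is the maximum of its integrals against $2^j$ sign functions. By Theorem 3.1 and (3), there are integers $m_j$, not depending on $P$, such that $W_j=A_{m_j}q_j$ satisfies $\|W_j-f_j\|_1\to0$ almost surely. By bounded convergence, $\mathbb E\|W_j-f_j\|_1\to0$.

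Now consider the statistic $\|W_j-f_j\|_1/2$ and, for each cell, the indicator that $W_j>4f_j$ on that cell. Each indicator has mean at most $1/4$, by Markov's inequality. These $j+1$ statistics depend on $P$, but their width does not. We can therefore choose $n_j$ by (3) independently of $P$.

On each cell, let $M_j$ be the lower median of the $n_j$ translates $W_j\circ S^t$, $0\le t<n_j$. By Theorem 3.1, almost surely for large $j$, fewer than half of the translates exceed $4f_j$ on any given cell. Hence $0\le M_j\le4f_j$. Moreover,
$$\|M_j-f_j\|_1\le\frac2{n_j}\sum_{t=0}^{n_j-1}\|W_j\circ S^t-f_j\|_1\longrightarrow0\quad a.s.$$
The functions $f_j^2$ are uniformly integrable, so $M_j\to\varphi$ in $L^2$ almost surely. Indexing by sample size as in A.2 gives a strongly consistent estimator $T_n$.

Write $\widehat\varphi^{(k)}_n=\sum_{j\le k}\widehat\varphi_{j,n}e_j$, and let $\widehat k_n$ be the first minimizer of $\|\widehat\varphi_n^{(k)}-T_n\|_2$ over $k<n$. For each fixed $k<n$,
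$$\|\widehat\varphi_n^{(\widehat k_n)}-\varphi\|_2\le2\|T_n-\varphi\|_2+\|\widehat\varphi_n^{(k)}-\varphi\|_2.$$
By the ergodic theorem, the right side tends almost surely to $(\sum_{j>k}\langle\varphi,e_j\rangle^2)^{1/2}$. Letting $k\to\infty$ completes the proof. ∎

### A.4. Proof of Theorem 3.4

Let $T_n=1$ if there is an odd $s\le\sqrt n$ with $X_t=X_{t+s}$ for $1\le t\le n-s$, and let $T_n=0$ otherwise. Let $\mathcal P_1$ consist of the uniform laws on the orbits of periodic sequences having an odd period. Let $\mathcal P_0$ consist of the ergodic laws for which $P(T_n=1)\to0$. These sets are disjoint, and $T_n$ is weakly consistent on their union.

Suppose that an estimator $T'_n$ is strongly consistent. We construct a law in $\mathcal P_0$ on which it fails.

**Construction.** We define words $w_j$ of even length $\ell_j$, each containing an odd number of ones. Powers denote concatenation. Start with $w_1=01$.

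Given $w_j$, put $u_j=w_j^{2^j}0$, which has odd length. The law associated with $u_j^\infty$ belongs to $\mathcal P_1$ and has finite support. So there is $n_j\ge j$ such that $T'_{n_j}>1/2$ on every factor of length $n_j$ of $u_j^\infty$. Set $m_j=2n_j$ and
$$w_{j+1}=u_j^{m_j}\,w_j^{\,j2^jm_j+1}.$$
Both parity properties are preserved. The word $w_{j+1}$ consists of $c_j=(j+1)2^jm_j+1$ copies of $w_j$ and of added zeros, whose proportion is at most $2^{-j}$.

Since these proportions are summable, rank-one cutting and stacking (see Ferenczi 1997) produces an ergodic stationary binary process, with law $P$, having the following standard properties.

* There are increasing events $B_j$, with probabilities tending to one, on which time $1$ lies in a designated copy of $w_j$. Given $B_j$, its position in this copy is uniform.
* Let $R_j\in\{1,\dots,c_j\}$ be the rank of this copy within the designated copy of $w_{j+1}$. The event $B_1$ has positive probability and, given $B_1$, the $R_j$ are independent and uniform.

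**The law $P$ belongs to $\mathcal P_0$.** The sequence $w_j^\infty$ has no odd period $s$. Otherwise it would have the odd period $\gcd(s,\ell_j)$, so $w_j$ would be an even power of a word and would contain an even number of ones.

Let $2\ell_j\le n<2\ell_{j+1}$ and $k=\ell_j+\lfloor\sqrt n\rfloor\le n$. If $X_1\cdots X_k$ is a factor of $w_j^\infty$, then any period $s\le\sqrt n$ of the sample is a period of $w_j^\infty$, and so $T_n=0$. Therefore
$$\mathbb P(T_n=1)\le\mathbb P(B_{j+1}^c)+\frac{m_j|u_j|+k}{\ell_{j+1}}\le\mathbb P(B_{j+1}^c)+\frac2j+\frac{\ell_j+\sqrt{2\ell_{j+1}}}{\ell_{j+1}}\longrightarrow0.$$

**The estimator fails.** If $R_j\le2^jn_j$, time $1$ lies in one of the first $n_j$ copies of $u_j$ in $w_{j+1}$. Then $X_1\cdots X_{n_j}$ is a factor of $u_j^\infty$, and $T'_{n_j}>1/2$. Given $B_1$, these events are independent and have probabilities at least $1/(2j+3)$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely on $B_1$. This contradicts $T'_n\to0$ almost surely. ∎

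### A.5. Proof of Proposition 4.2

We follow the entropy of the empirical law across dyadic scales, in the spirit of the entropy decrement argument of Tao (2016).

**Reduction.** Put $N=2^a$. Using an independent i.i.d. sequence of uniform variables, split each value $i$ into $\lceil Np_i\rceil$ equally likely values. This does not decrease the $\ell^1$ error. It does not increase $\alpha(r)$, as one sees by conditioning on $(Z_t)$. We may thus assume that there are at most $2N$ values, each with probability at most $1/N$.

**A Hilbertian representation.** For probability vectors $u,v$, let
$$\operatorname{Ent}(u)=-\sum_iu_i\log u_i,\qquad D(u,v)=\operatorname{Ent}\Big(\frac{u+v}2\Big)-\frac{\operatorname{Ent}(u)+\operatorname{Ent}(v)}2.$$
Pinsker's inequality gives
$$D(u,v)\ge\|u-v\|_1^2/8. \tag{5}$$
The Jensen–Shannon divergence $D$ is known to be a squared Hilbertian distance (Fuglede and Topsøe 2004). Explicitly, for $x,y\ge0$,
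$$\kappa(x,y):=(x+y)\log(x+y)-x\log x-y\log y=\int_0^\infty(1-e^{-sx})(1-e^{-sy})\frac{ds}{s^2},$$
as one checks by differentiating in $x$. Since $\kappa(x,x)=2x\log2$, there are unit vectors $\zeta_u$ in a real Hilbert space such that
$$\langle\zeta_u,\zeta_v\rangle=\frac{\sum_i\kappa(u_i,v_i)}{2\log2}\le\sum_i\sqrt{u_iv_i},\qquad D(u,v)=(1-\langle\zeta_u,\zeta_v\rangle)\log2. \tag{6}$$
The inequality is Cauchy–Schwarz in the integral.

Grothendieck's inequality (see Pisier 2012) states that, for a finite real matrix $(M_{uv})$ and unit vectors $\zeta_u,\zeta'_v$,
$$\Big|\sum M_{uv}\langle\zeta_u,\zeta'_v\rangle\Big|\le2\max_{s_u,t_v=\pm1}\Big|\sum M_{uv}s_ut_v\Big|.$$
Let $U,W$ be random probability vectors with finitely many values and with mixing coefficient at most $\alpha$. Take $M_{uv}=\mathbb P(U=u,W=v)-\mathbb P(U=u)\mathbb P(W=v)$. The maximum above is at most $4\alpha$, so
$$\mathbb ED(U,W)\ge\mathbb ED(U,W')-8\alpha\log2, \tag{7}$$
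where $W'$ is a copy of $W$ independent of $U$. This is a Hilbert space covariance inequality of the kind used by Dehling and Philipp (1982).

**Entropy increments.** Let $H_m=\mathbb E\operatorname{Ent}(\widehat p_m)$. Let $U$, $V$ and $W$ be the empirical laws over the time intervals $[1,m]$, $[m+1,2m]$ and $[m+r+1,2m+r]$. By stationarity,
$$H_{2m}-H_m=\mathbb ED(U,V).$$
Replacing one of $m$ observations changes the entropy of their empirical law by at most $(1+\log m)/m$. Since $W$ is obtained from $V$ by at most $r$ replacements,
$$|D(U,V)-D(U,W)|\le r(1+\log2m)/m.$$
With (7), and with $U'$ an independent copy of $U$, this gives
$$H_{2m}-H_m\ge\mathbb ED(U,U')-8\alpha(r)\log2-\frac{r(1+\log2m)}m. \tag{8}$$

We bound $\mathbb ED(U,U')$ in two ways. First, the nonzero coordinates of $U$ and $U'$ are at least $1/m$, so $\sqrt{U_iU'_i}\le mU_iU'_i$. By (6),
$$\mathbb ED(U,U')\ge\Big(1-m\sum_ip_i^2\Big)\log2\ge\Big(1-\frac mN\Big)\log2. \tag{9}$$
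Second, let $\Delta=\mathbb E\|\widehat p_{2^c}-p\|_1$. By the triangle inequality, $\mathbb E\|\widehat p_m-p\|_1$ is nonincreasing along powers of two. For $m=2^l\le2^c$, (5) and Jensen's inequality therefore give
$$\mathbb ED(U,U')\ge(\mathbb E\|U-p\|_1)^2/8\ge\Delta^2/8. \tag{10}$$

Sum (8) over $m=2^l$, $0\le l<c$, using (9) for $l<a$ and (10) for $l\ge a$. We have $H_1=0$, $H_{2^c}\le(a+1)\log2$, and $\sum_{l\ge0}2^{-l}(1+(l+1)\log2)<5$. Hence
$$(a+1)\log2\ge(a-1)\log2+\frac{(c-a)\Delta^2}8-8c\,\alpha(r)\log2-5r.$$
The terms $a\log2$ cancel, and the proposition follows. ∎

### A.6. Proof of Proposition 4.3

We use a Poisson family of heavy-tailed renewal sets. Related constructions are used to produce long memory (Rosiński and Samorodnitsky 1996).

**Construction.** Put $q=(n+1)^{-\theta}$, and
$$w(s)=\big(s^{-\theta}-(s+1)^{-\theta}\big)\mathbf 1_{\{1\le s\le n\}}\le\theta s^{-1-\theta}\qquad(s\ge1).$$
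Then $\sum_sw(s)=1-q$. For a nonempty finite set $C=\{t_0<\dots<t_k\}\subset\mathbb Z$, define
$$m(C)=q\prod_{i=1}^kw(t_i-t_{i-1}),\qquad\Lambda_0(\{C\})=q\,m(C).$$
The weights $m(C)$ sum to one over the sets with a given minimum, and also over those with a given maximum. The measure $\Lambda_0$ is shift invariant, and $\Lambda_0\{C:t\in C\}=1$ for every $t$. On this event, $C$ extends independently on both sides of $t$, making a step of length $s$ with probability $w(s)$ and stopping with probability $q$.

Take a Poisson process of triples $(C,y,z)$, with $y>0$ and $z\in[0,1]^d$, and with intensity $\Lambda=\Lambda_0\otimes dy\otimes dz$. Among the triples with $t\in C$, select the one with the smallest $y$, and let $Z_t$ be its label $z$. This smallest $y$ is a standard exponential variable. The process $(Z_t)$ is stationary with uniform marginal.

**Number of values.** Splitting according to the first point $a$ of $C$ in $[1,n]$, we have
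$$\Lambda_0\{C:C\cap[1,n]\ne\emptyset\}=\sum_{a=1}^n\Big(q+\sum_{s\ge a}w(s)\Big)=\sum_{a=1}^na^{-\theta}\le2n^{1-\theta}.$$
The triples with $y\le\log n$ thus contribute at most $2n^{1-\theta}\log n$ labels on average. The expected number of times $t\in[1,n]$ whose selected triple has $y>\log n$ is one. This proves the bound on the number of values.

**Reduction to one triple.** Let $\mathcal H_-$ be the subspace of $L^2(\Lambda)$ formed by the functions that depend only on $(C\cap(-\infty,0],y,z)$ and vanish when this intersection is empty. Define $\mathcal H_r$ in the same way with $[r,\infty)$. Let $\chi(r)\le1$ be the supremum of $|\langle f,g\rangle|$ over unit vectors $f\in\mathcal H_-$ and $g\in\mathcal H_r$.

For square integrable functionals $F,G$ of a Poisson process, the Fock space identity (Last and Penrose 2011) reads
$$\operatorname{Cov}(F,G)=\sum_{k\ge1}\frac1{k!}\langle F_k,G_k\rangle_{L^2(\Lambda^k)}.$$
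Here $F_k(x_1,\dots,x_k)$ is the expectation of the iterated difference of $F$ obtained by adding the points $x_1,\dots,x_k$.

If $F$ is a function of $(Z_t)_{t\le0}$, then $F_k\in\mathcal H_-^{\otimes k}$. If $G$ is a function of $(Z_t)_{t\ge r}$, then $G_k\in\mathcal H_r^{\otimes k}$. Hence $|\langle F_k,G_k\rangle|\le\chi(r)^k\|F_k\|\|G_k\|$, and Cauchy–Schwarz gives $\rho(r)\le\chi(r)$. To bound $\chi(r)$ it suffices to treat functions of $C$ alone, since the resulting inequality can be integrated over $(y,z)$.

**Lag one.** Let $C_-\subset(-\infty,0]$ have maximum $1-a$, and let $C_+\subset[1,\infty)$ have minimum $a'$. Then
$$\Lambda_0(\{C_-\cup C_+\})=m(C_-)\,w(a+a'-1)\,m(C_+),$$
and
$$\Lambda_0\{C:C\cap(-\infty,0]=C_-\}=m(C_-)\Big(q+\sum_{s\ge a}w(s)\Big)\ge m(C_-)\,a^{-\theta}.$$
The symmetric bound holds for $C_+$.

For $f\in\mathcal H_-$, put $x_a=a^{-\theta/2}\sum m(C_-)|f(C_-)|$, where the sum is over the sets with maximum $1-a$. Jensen's inequality gives $\sum_ax_a^2\le\|f\|^2$. Define $x'_{a'}$ similarly from $g\in\mathcal H_1$. Since $a+a'-1\ge\sqrt{aa'}$, Hilbert's inequality yields
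$$|\langle f,g\rangle|\le\theta\sum_{a,a'\ge1}\frac{x_a\,x'_{a'}}{a+a'-1}\le\pi\theta\|f\|\|g\|.$$
Thus $\rho(1)\le\pi\theta$.

**Long lags.** Let $r>n$, and condition on a nonempty past $C_-$. The first positive point of $C$, if there is one, is at most $n$. To reach $[r,\infty)$, the set must make at least $r/n-1$ further steps. This has conditional probability at most $(1-q)^{r/n-1}$. By Cauchy–Schwarz, $\chi(r)\le(1-q)^{(r/n-1)/2}$, which tends to $0$. ∎

### A.7. Proof of Theorem 4.1

Condition 2 implies 1, and (4) shows that 3 implies 2. It remains to prove (4) and the necessity of 3.

**Proof of (4).** Choose $\gamma<\gamma_1<\gamma_2<1$ and $\tau>1$ with $\gamma\tau<\gamma_1$. Fix an integer $R\ge1$ and let $Q=[-R,R)^d$. For large $j$, set
$$n_j=\lceil2^{\tau^j}\rceil,\qquad\nu_j=2^{\lfloor\gamma_2\tau^j\rfloor},\qquad\delta_j=2^{-\lfloor\gamma_1\tau^j/d\rfloor}.$$
Partition $\mathbb R^d$ into $Q^c$ and the dyadic cubes of side $\delta_j$ contained in $Q$. There are at most $2^{\gamma_1\tau^j+O(1)}$ cells. Let $p_j$ be the vector of their probabilities, and $\widehat p_{j,n}$ the vector of their frequencies among $X_1,\dots,X_n$.

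The statistic $g_j=\frac12\|\widehat p_{j,\nu_j}-p_j\|_1$ has width $\nu_j$ and values in $[0,1]$. By Proposition 4.2, for every $r$,
$$\limsup_j\,(2\,\mathbb Eg_j)^2\le\frac{56\,\gamma_2\,\alpha(r)}{\gamma_2-\gamma_1}.$$
So $\mathbb Eg_j\to0$. Also $\log(n_j/\nu_j)\ge(1-\gamma_2)\tau^j\log2$, so (2) holds. Averaging over windows of width $\nu_j$ and applying Theorem 3.1, we get
$$\Delta_j:=\sup_{n\ge n_j}\|\widehat p_{j,n}-p_j\|_1\le2\sup_{n\ge n_j}A_ng_j+\frac{2\nu_j}{n_j}\longrightarrow0\quad a.s.$$

Now let $n_j\le n<n_{j+1}$ and $n^{-\gamma/d}\le b\le\bar b_n$. Uniformly in these $n$ and $b$,
$$\delta_j/b\le2\cdot2^{-(\gamma_1-\gamma\tau)\tau^j/d}\longrightarrow0.$$
Let $\omega(s)=\sup_{|y|\le s}\|K(\cdot-y)-K\|_1$, which tends to $0$ with $s$. In both the empirical and the true marginal law, move each point of $Q$ to the centre of its cell. For the kernel estimator this gives
$$\|\widehat f_{n,b}-\mathbb E\widehat f_{n,b}\|_1\le2\Delta_j+2\,\omega(\sqrt d\,\delta_j/b)+2\int_{Q^c}f.$$
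For the Haar estimator the same bound holds without the middle term, because for large $j$ each cube of side $b$ in $Q$ is a union of cells.

In both cases $\|\mathbb E\widehat f_{n,b}-f\|_1\to0$ as $b\to0$. The upper limit of the left side of (4) is therefore at most $2\int_{Q^c}f$ almost surely. Letting $R\to\infty$ proves (4).

**Necessity.** The condition $b_n\to0$ is already necessary for independent data. For the kernel estimator this is part of the theorem of Devroye (1983) recalled in the Introduction. For the Haar estimator, a subsequence of bandwidths bounded below would keep the estimator in a closed space of step functions, which does not contain every density.

Suppose then that $b_n\to0$ and that, for every $\gamma<1$, we have $b_n^{-d}>n^\gamma$ infinitely often. Put $\theta_j=1/(j+1)$ and $k_0=0$. Inductively, choose increasing integers $n_j\ge2$ such that
$$b_{n_j}^{-d}\ge n_j^{1-\theta_j/2}\ge j\,2^{dk_{j-1}}\big(2n_j^{1-\theta_j}\log n_j+1\big),$$
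and then $k_j>k_{j-1}$ such that $2^{-k_j}\le b_{n_j}$.

Take independent processes $Z^{(j)}$ given by Proposition 4.3 with parameters $(\theta_j,n_j)$. Define $X_t\in[0,1]^d$ by copying, in each coordinate, the binary digits of ranks $k_{j-1}+1,\dots,k_j$ from $Z^{(j)}_t$. The process $(X_t)$ is stationary with uniform marginal.

The maximal correlation of a countable family of independent pairs of $\sigma$-fields is the supremum of their maximal correlations (the Csáki–Fischer theorem; see Bradley 2005, Theorem 5.1). Hence $\rho_X(r)\le\sup_j\rho_{Z^{(j)}}(r)$. The $j$th term tends to $0$ as $r\to\infty$ and is at most $\pi\theta_j$. So $X$ is $\rho$-mixing.

The first $n_j$ observations are covered by $L_j$ cubes of side $2^{-k_j}$, where
$$L_j\le2^{dk_{j-1}}\,\#\{Z^{(j)}_1,\dots,Z^{(j)}_{n_j}\}.$$
By the choice of $n_j$, we have $b_{n_j}^d\,\mathbb EL_j\le1/j$.

Fix $M\ge1$, enlarge each of these cubes by $Mb_{n_j}$ in every direction, and call their union $D_j$. Its volume is at most $(2M+1)^db_{n_j}^dL_j$, which tends to $0$ in probability. Thus $\int_{D_j}f\to0$ in probability. On the other hand, the Haar estimator gives mass one to $D_j$, and the kernel estimator gives it mass at least $\int_{[-M,M]^d}K$. Since
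$$2\ge\|\widehat f_{n_j,b_{n_j}}-f\|_1\ge2\int_{D_j}\big(\widehat f_{n_j,b_{n_j}}-f\big)$$
and $M$ is arbitrary, the error tends to $2$ in probability. ∎
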